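# Pauli channel estimation without exponential fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flammia and Wallman proved that an $n$-qubit Pauli channel can be learned to relative precision $\epsilon$ from $O(\epsilon^{-2}n2^n)$ measurements, despite errors in state preparation and measurement. We give a short, self-contained proof. Choosing one sequence length at random turns the exponential fit into a linear equation with one unknown, so the error analysis is that of a single division. The proof needs no spectral gap. The same equation yields an exactly unbiased estimator, which lowers the cost of estimating $s$ chosen error rates to $O(\epsilon^{-2}\log s)$. We also give a short derivation of the guarantee for Markov fields.

## I. Introduction

Randomized compiling reduces the noise in a quantum circuit to a Pauli channel [2], which is described by a probability distribution $p$ over Pauli errors. In good hardware the total error probability $\eta=1-p_0$ is small. A useful estimate of $p$ must therefore have an error much smaller than $\eta$. It must also tolerate state preparation and measurement (SPAM) errors much larger than $\eta$.

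Flammia and Wallman [1] showed that benchmarking over the Pauli group meets both demands. Here we reprove their theorem with a simpler estimator.

### A. Summary of Results

We use the noise model of Ref. [1], recalled in Definition 1. The informal statements below hold with high probability. As in Ref. [1], they omit the logarithmic cost of finding suitable sequence lengths, which the formal statements include.

The main theorem is Result 1 of Ref. [1], made precise in Propositions 8 and 9 there.

**Result 1** (Informal summary of Corollary 5 and Theorem 6). *With $O(\epsilon^{-2}n2^n)$ measurements one can find $\hat p$ such that $\|\hat p-p\|_2\le\epsilon\eta$. The distance of every Pauli eigenvalue from 1 can likewise be found to relative precision $\epsilon$.*

Its proof is complete by the end of Section V. The later sections apply the same tools to the other two results of Ref. [1]. For the second, Flammia and Wallman proved a scaling of $\epsilon^{-4}$ and expected that $\epsilon^{-2}$ could be reached.

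**Result 2** (Informal statement of Theorem 7). *Any $s$ chosen error rates can be estimated to within $\epsilon\eta$ each from $O(\epsilon^{-2}\log s)$ measurements.*

**Result 3** (Informal statement of Theorem 8). *Suppose that $p$ factorizes over a known graph of bounded degree, with local probabilities bounded below. Then $O(\epsilon^{-2}n^2\log n)$ measurements give an estimate within $\epsilon\eta$ in the 1-norm.*

### B. Proof techniques

A benchmarking sequence of length $m$ produces a random sign with mean $Af^m$. Here $f=1-r$ is a Pauli eigenvalue and $A$ is an unknown SPAM coefficient. Our starting point is the geometric sum
$$
A-Af^M=Mr\cdot\frac1M\sum_{m=0}^{M-1}Af^m .
$$
The average on the right is the mean of *one* experiment whose length is uniformly random. So $Mr$ is the quotient of two directly measurable means, whatever $A$ is. We double $M$ until the numerator exceeds a constant, and then divide.

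The argument of Ref. [1], adapted from Harper et al. [3], instead takes the $M$th root of a noisy ratio. It treats nonpositive data separately, brackets $f^M$ using two consecutive stages, and controls the root by a Taylor expansion. We need none of these steps. We also avoid computing the twirled channel and the distribution of measurement outcomes, since only the mean of each sign is used.

### C. Comparison with Prior Work

The only earlier proof of Result 1 that we know is the original one. We keep its experiment, its stabilizer covering [4] and its use of Parseval's identity, as well as the doubling schedule of Ref. [3]. Lemma 2 is the character averaging argument of Helsen et al. [5], specialized to the Pauli group.

Linearizing a decay by summing it is familiar in spectroscopy as successive integration; see Ref. [6]. Estimating a reciprocal by a waiting time is also classical [7, 8]. Our contribution is to realize the sum as one experiment of random length and to base the guarantees on it.

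The bounds in Ref. [1] depend on a spectral gap $\Delta$, which vanishes even for pure dephasing. Flammia and O'Donnell [9] gave a gap-free method that does not tolerate general SPAM errors, and asked for one that does. Theorem 7 provides this in terms of measurement count, and follows them in first locating $\eta$ up to a constant factor. O'Donnell and Sharma [10] obtain additive precision under calibrated depolarizing SPAM on every qubit, a regime that our assumptions do not cover.

## II. Mathematical Preliminaries

Label the Hermitian Pauli operators $P_a$ by $a\in\mathsf P=\mathbb F_2^{2n}$. Then $P_aP_x=\chi_x(a)P_xP_a$, where $\chi_x(a)=(-1)^{\langle x,a\rangle}$ and $\langle\cdot,\cdot\rangle$ is the symplectic form. Write $\mathsf G^\perp$ for the symplectic complement of a subgroup $\mathsf G$.

A *stabilizer group* is a subgroup with $\mathsf S\subseteq\mathsf S^\perp$. A *stabilizer covering* of a set $\mathsf X$ is a family of stabilizer groups whose union contains $\mathsf X$.

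**Lemma 1.** *Let $\mathsf G\subseteq\mathsf P$ be a subgroup and $\mathsf Z=\mathsf G\cap\mathsf G^\perp$. Then $\mathsf G$ has a stabilizer covering of size at most $\sqrt{|\mathsf G/\mathsf Z|}+1$.*

*Proof.* If $\mathsf G=\mathsf Z$, use $\mathsf G$ itself. Otherwise $\mathsf G/\mathsf Z$ is a nondegenerate symplectic space of some dimension $2k>0$. Every such space has a symplectic basis, so we may identify it with $\mathbb F_{2^k}^2$ under the form $\mathrm{tr}(uv'+vu')$, where $\mathrm{tr}$ is the field trace. The $2^k+1$ lines through the origin cover this plane, and the form vanishes on each line. Their preimages in $\mathsf G$ give the covering. ∎

The cosets of $\mathsf G^\perp$ label the characters of $\mathsf G$. For $v:\mathsf G\to\mathbb R$ and $a\in\mathsf P/\mathsf G^\perp$, put $(F_{\mathsf G}v)(a)=\mathbb E_{x\in\mathsf G}\,\chi_x(a)v_x$. Orthogonality of characters gives
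$$
(F_{\mathsf G}1)(a)=1[a\in\mathsf G^\perp],\qquad
\|F_{\mathsf G}v\|_2=\bigl(\mathbb E_{x\in\mathsf G}\,v_x^2\bigr)^{1/2}\le\max_{x\in\mathsf G}|v_x|. \tag{1}
$$

We also use Hoeffding's inequality [11]. An average of $t$ independent variables in $[-1,1]$ misses its mean by more than $\alpha$ with probability at most $2e^{-t\alpha^2/2}$. The same holds for sampling without replacement.

### A. Quantum channels

Let $\Lambda$ be a channel with Kraus operators $\sum_a l_{k,a}P_a$. Its *Pauli error rates* are $p_a=\sum_k|l_{k,a}|^2$, and they sum to 1. Its *Pauli eigenvalues* are
$$
f_x=2^{-n}\operatorname{Tr}[P_x\Lambda(P_x)]=\sum_a p_a\chi_x(a).
$$
Put $r_x=1-f_x$, and let $p^{\mathsf G}$ be the distribution of the coset $a+\mathsf G^\perp$ when $a\sim p$. By Eq. (1),
$$
p^{\mathsf G}=F_{\mathsf G}(1-r). \tag{2}
$$
In particular, $p=F_{\mathsf P}(1-r)$. Since $r_x$ is twice the probability that the error anticommutes with $P_x$, we have
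$$
0\le r_x\le2\eta,\qquad \mathbb E_{x\in\mathsf P}\,r_x=\eta. \tag{3}
$$

### B. Model assumptions

For each stabilizer group $\mathsf S$, the device prepares a fixed noisy stabilizer state $\rho_{\mathsf S}$. It also performs a fixed noisy syndrome measurement, a POVM $\{E_{\mathsf S,b}\}$ with outcomes $b\in\mathsf P/\mathsf S^\perp$. For $x\in\mathsf S$, define
$$
O_x=\sum_b\chi_x(b)E_{\mathsf S,b},\qquad
A_x=2^{-n}\operatorname{Tr}[O_xP_x]\operatorname{Tr}[P_x\Lambda(\rho_{\mathsf S})].
$$
These $A_x$ are the SPAM coefficients of Ref. [1]. They are unknown and may depend on $\mathsf S$.

**Definition 1.** The noise is *nice* if every Pauli gate acts as $\sigma\mapsto P_a\Lambda(\sigma)P_a$ for one fixed channel $\Lambda$, all $f_x\ge\frac12$, and all $A_x\ge\frac12$.

In the terminology of Ref. [1], this is $\frac12$-weak, $\frac12$-stable GTM noise. We assume it throughout, so $r_x\le\frac12$ and $\eta\le\frac12$. We also fix $\epsilon,\delta\in(0,1)$.

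## III. Estimation procedure

The basic experiment uses one measurement.

> **Shot**$(\mathsf S,m)$
> 1. Prepare $\rho_{\mathsf S}$.
> 2. Apply independent, uniformly random Pauli gates $a_0,\dots,a_m$.
> 3. Measure the syndrome $b$.
> 4. Return the signs $Y_x=\chi_x(b+a_0+\dots+a_m)$ for $x\in\mathsf S$.

**Lemma 2.** $\mathbb E\,Y_x=A_xf_x^m$.

*Proof.* Let $\Pi(\sigma)=\mathbb E_a\,\chi_x(a)P_a\sigma P_a$. This map fixes $P_x$ and annihilates every other Pauli operator, so $\Pi(\sigma)=2^{-n}\operatorname{Tr}[P_x\sigma]P_x$. Averaging over each gate separately gives
$$
\mathbb E\,Y_x=\operatorname{Tr}\bigl[O_x(\Pi\Lambda)^{m+1}(\rho_{\mathsf S})\bigr].
$$
The first application of $\Pi\Lambda$ produces $2^{-n}\operatorname{Tr}[P_x\Lambda(\rho_{\mathsf S})]P_x$. Each later one multiplies this by $f_x$. ∎

We group the shots in threes.

> **Probe**$(\mathsf S,M)$
> 1. Take independent shots $Y$, $Y'$ and $B$ of lengths $0$, $M$ and $U$, where $U$ is uniform on $\{0,\dots,M-1\}$.
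> 2. Return $D=Y-Y'$ and $B$.

**Lemma 3.** *With $z=Mr_x$,*
$$
\mathbb E\,D_x=z\,\mathbb E\,B_x,\qquad \frac1{2+2z}\le\mathbb E\,B_x\le1 .
$$

*Proof.* Drop the subscript $x$. By Lemma 2,
$$
\mathbb E D=A-Af^M=r\sum_{m<M}Af^m=z\,\mathbb EB .
$$
Since $U<M$, we have $\mathbb EB\ge Af^M=A-z\,\mathbb EB$. The lower bound now follows from $A\ge\frac12$. The upper bound holds because $B$ is a sign. ∎

## IV. Error analysis and sample complexity

Let $\mathsf O$ be a stabilizer covering of $\mathsf X$. Assign each $x\in\mathsf X$ to one group of $\mathsf O$ that contains it, and read all data for $x$ from that group. Set
$$
\alpha=\epsilon/200,\qquad t_j=\bigl\lceil2\alpha^{-2}\ln(12|\mathsf X|j^2/\delta)\bigr\rceil .
$$
The following procedure estimates $r_x$ on a target set $\mathsf W\subseteq\mathsf X$.

> **Quotient**$(\mathsf O,\mathsf X,\mathsf W)$. For stages $j=1,2,\dots$:
> 1. Set $M=2^{j-1}$ and run **Probe**$(\mathsf S,M)$ $t_j$ times for each $\mathsf S\in\mathsf O$.
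> 2. Form the averages $\bar D_x$ and $\bar B_x$ for $x\in\mathsf X$.
> 3. If $\bar D_x\ge\frac15$ for some $x\in\mathsf W$, stop and return $\hat r_x=\bar D_x/(M\bar B_x)$ for all $x\in\mathsf W$.

Only the last step involves $\mathsf W$, so different targets can share the same data.

**Proposition 4.** *With probability at least $1-\delta$, the following holds for every $\mathsf W\subseteq\mathsf X$ with $R=\max_{x\in\mathsf W}r_x>0$. The procedure stops with $M<2/R$, hence within $J=\log_2(4/R)$ stages, and*
$$
|\hat r_x-r_x|\le\epsilon R\qquad\text{for all }x\in\mathsf W .
$$
*It uses at most $3J|\mathsf O|$ rounds of $O(\epsilon^{-2}\log(|\mathsf X|J/\delta))$ measurements each.*

*Proof.* Imagine that all stages are run. By Hoeffding's inequality, all the averages $\bar Y_x,\bar Y'_x,\bar B_x$ lie within $\alpha$ of their means, except with probability at most $\sum_j\delta/(2j^2)<\delta$. Assume that they do.

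At the first stage with $MR\ge1$ we have $MR<2$. At that stage Lemma 3 gives $\mathbb ED_x\ge\frac14$ for an $x$ attaining $R$, and so $\bar D_x\ge\frac15$. Hence the procedure stops with $MR<2$. The $x$ that triggers the stop shows that
$$
MR\ge\mathbb ED_x\ge\tfrac15-2\alpha\ge\tfrac16 .
$$

Now take any $x\in\mathsf W$ at the stopping stage. Since $z=Mr_x<2$, Lemma 3 gives $\bar B_x\ge\frac16-\alpha\ge\frac17$. It also says that $D_x-zB_x$ has mean zero. Therefore
$$
|\hat r_x-r_x|=\frac{|\bar D_x-z\bar B_x|}{M\bar B_x}\le\frac{7\cdot4\alpha}{M}\le168\,\alpha R\le\epsilon R .
$$
Each stage has three rounds of $t_j$ shots per group, which gives the count. ∎

Taking every singleton as a target gives the guarantee of Ref. [1, Proposition 8]. The value $r_0=0$ needs no estimate.

**Corollary 5.** *Suppose that $\Delta_{\mathsf X}=\min_{x\in\mathsf X\setminus\{0\}}r_x>0$. With probability at least $1-\delta$, we obtain $|\hat r_x-r_x|\le\epsilon r_x$ for every $x\in\mathsf X$. The lengths and measurement counts are those of Proposition 4 with $\Delta_{\mathsf X}$ in place of $R$.*

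*Remark.* Every shot already uses a fresh random circuit, so random lengths add no cost in this model. Ref. [1] uses only $O(\log(1/\Delta_{\mathsf X}))$ *distinct* lengths. If that feature is wanted, omit $B$, keep our stopping rule, and return $1-u^{1/M}$ with $u=\bar Y'_x/\bar Y_x$, as they do. At the stop, $f_x^M\ge4^{-z}\ge\frac1{16}$ and $|u-f_x^M|\le5\alpha$. The function $u^{1/M}$ is $(32/M)$-Lipschitz on $[\frac1{32},\infty)$, so the error is at most $160\alpha/M\le5\epsilon R$.

## V. Error rates for a group

**Theorem 6.** *Let $\mathsf G\subseteq\mathsf P$ be a subgroup with $R=\max_{x\in\mathsf G}r_x>0$. Put $\mathsf Z=\mathsf G\cap\mathsf G^\perp$ and $J=\log_2(4/R)$. There is a procedure that, with probability at least $1-\delta$, returns a probability distribution $\hat p$ with*
$$
\|\hat p-p^{\mathsf G}\|_2\le\epsilon R\le2\epsilon\eta .
$$
*On this event it uses lengths below $2/R$, and at most $3J(\sqrt{|\mathsf G/\mathsf Z|}+1)$ rounds of $O(\epsilon^{-2}\log(|\mathsf G|J/\delta))$ measurements each.*

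*Proof.* Run **Quotient** with $\mathsf W=\mathsf X=\mathsf G$ and the covering of Lemma 1. By Eqs. (1) and (2) and Proposition 4,
$$
\|F_{\mathsf G}(1-\hat r)-p^{\mathsf G}\|_2\le\max_{x\in\mathsf G}|\hat r_x-r_x|\le\epsilon R .
$$
Let $\hat p$ be the Euclidean projection of $F_{\mathsf G}(1-\hat r)$ onto the probability simplex. The simplex is convex and contains $p^{\mathsf G}$, so projecting does not increase the error. Finally, $R\le2\eta$ by Eq. (3). ∎

The case $\mathsf G=\mathsf P$ is Result 1. Because $R\ge\Delta_{\mathsf G}$, rescaling $\epsilon$ by a constant gives every bound in Ref. [1, Proposition 9]. The subgroup called a maximal stabilizer subgroup there is to be read as $\mathsf Z$, as in the proof of their Lemma 2. Theorem 6 also applies when $\Delta_{\mathsf G}=0$, and the procedure need not know $R$.

## VI. Error rates for a subset

Let $\mathsf E\subseteq\mathsf P$ have size $s$. Equation (2) reads
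$$
p_a=1[a=0]-\mathbb E_{x\in\mathsf P}\,\chi_x(a)r_x . \tag{4}
$$
The sampling argument of Ref. [1, Theorem 11] now applies. By Eq. (3) and Hoeffding's inequality, a random set $\mathsf X$ of size $O(\epsilon^{-2}\log(2s/\delta))$ reproduces all $s$ averages to within $\epsilon\eta$, except with probability $\delta$. Substituting the estimates of Proposition 4, from any covering of $\mathsf X$, adds an error of at most $2\epsilon\eta$.

That argument pays $\epsilon^{-2}$ twice, once to sample $x$ and once to estimate each $r_x$. An unbiased estimate of $r_x$ avoids the second cost, and Lemma 3 lets us obtain one from a waiting time.

> **Sample**$(M)$
> 1. Draw $x\in\mathsf P$ uniformly.
> 2. Repeat **Probe**$(\{0,x\},M)$ until the running sum of the signs $B_x$ first equals $1$.
> 3. Return $x$, the number $\tau$ of probes, and the value $D_x$ from the first probe.

We will use Bernstein's inequality [12, Section 2.8]. Suppose that $\Pr(|V|>u)\le2e^{-u/K}$ for all $u\ge0$, and let $0<\gamma\le1$. Then the average of $t$ independent copies of $V$ misses $\mathbb EV$ by more than $\gamma$ with probability at most $2e^{-ct\gamma^2}$, where $c>0$ depends only on $K$.

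**Theorem 7.** *Let $\eta>0$ and $J=\log_2(4/\eta)$. There is a procedure that, with probability at least $1-\delta$, achieves $|\hat p_a-p_a|\le\epsilon\eta$ for all $a\in\mathsf E$, using lengths below $2/\eta$ and*
$$
O\bigl(\epsilon^{-2}\log(2s/\delta)+J\log(J/\delta)\bigr)
$$
*measurements.*

*Proof.* We first choose $M$. Let $\mu$ be the mean of $D_x$ in **Probe**$(\{0,x\},M)$ when $x$ is uniformly random. Lemma 3 and Eq. (3) give
$$
\frac{M\eta}{2+4M\eta}\le\mu\le M\eta .
$$
For $j=1,2,\dots$, estimate $\mu$ at $M=2^{j-1}$ from $O(\log(2j/\delta))$ probes, each with a fresh $x$. Stop when the estimate reaches $\frac18$. With probability at least $1-\delta/2$, every estimate is accurate to $\frac1{24}$. In that case stopping is forced once $M\eta\ge1$ and is impossible while $M\eta<\frac1{12}$. The chosen $M$ therefore satisfies $\frac1{12}\le M\eta<2$.

Now run **Sample**$(M)$ and condition on $x$. Since $Mr_x<4$, we have $\mathbb EB_x\ge\frac1{10}$. If $\tau>k$, the first $k$ signs have a nonpositive sum. Hoeffding's inequality thus gives $\Pr(\tau>k)\le2e^{-k/200}$.

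The event $\tau\ge k$ is independent of the $k$th sign $B^{(k)}$. This gives Wald's identity,
$$
1=\mathbb E\sum_{k\ge1}1[\tau\ge k]\,B^{(k)}=\mathbb E\tau\cdot\mathbb EB_x .
$$
As $\tau$ and $D_x$ depend on different shots, they are independent, and
$$
\mathbb E[\tau D_x\mid x]=\mathbb ED_x/\mathbb EB_x=Mr_x .
$$

Put $V_a=\chi_x(a)\tau D_x$. By Eq. (4), $p_a=1[a=0]-\mathbb EV_a/M$. Since $|V_a|\le2\tau$, Bernstein's inequality applies to both $V_a$ and $\tau$ with an absolute constant $K$.

Take $t=O(\epsilon^{-2}\log(2s/\delta))$ samples. With probability at least $1-\delta/2$, each of the $s$ averages $\bar V_a$ is within $\epsilon/12$ of its mean, and the average of $\tau$ is at most $11$. Then $\hat p_a=1[a=0]-\bar V_a/M$ has error at most $\epsilon/(12M)\le\epsilon\eta$, and the samples use at most $33t$ measurements. ∎

## VII. Graphical models of bounded degree

Suppose that $p(a)\propto\prod_C\phi_C(a_C)$, where the $\phi_C$ are positive and $C$ runs over $N$ known, distinct sets of qubits called factors. For a set $S$ of qubits, let $\partial S$ consist of the qubits outside $S$ that share a factor with a qubit of $S$. Write $\bar S=S\cup\partial S$, and assume that $|\bar C|\le\nu$ for every factor.

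A *subfactor* is a nonempty subset of a factor. Using $p$ also for its marginals, define
$$
r^\star=\max_C\bigl(1-p(0_{\bar C})\bigr)\le\eta,\qquad g=\min_{S,\,a_S}p(a_S\mid0_{\partial S}),
$$
where $S$ runs over subfactors.

We use the canonical factorization [13] and the parallel measurement scheme of Ref. [1, Proposition 18]. A pointwise bound on the estimated distribution replaces their relative entropy argument.

**Theorem 8.** *Let $J=\log_2(4/r^\star)$. With probability at least $1-\delta$,*
$$
2^{O(\nu)}\,\frac{N^2J}{g^2\epsilon^2}\log\frac{NJ}{\delta}
$$
*measurements yield a distribution $q$ with $\|q-p\|_1\le\epsilon r^\star$. For fixed $\nu$, an unnormalized factorization of $q$ can be computed in time polynomial in the size of the data.*

*Proof.* Fix $a$, and let $h(S)=\log p(a_S,0_{[n]\setminus S})$. By inclusion–exclusion,
$$
\log p(a)=\sum_{T\subseteq[n]}\ \sum_{S\subseteq T}(-1)^{|T\setminus S|}h(S).
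$$
If $T$ lies in no factor, each term $\log\phi_C$ ignores some qubit of $T$, so the inner sum vanishes.

Let $u_S=p(a_S,0_{\partial S})$. As functions of $a_S$, both $u_S$ and $e^{h(S)}$ are proportional to the product of the $\phi_C$ with $C\cap S\neq\emptyset$, evaluated at $(a_S,0_{\partial S})$. Hence
$$
p(a)\propto\prod_{T\text{ a subfactor}}\ \prod_{\emptyset\ne S\subseteq T}u_S^{(-1)^{|T\setminus S|}} . \tag{5}
$$
This product has at most $L=3^\nu N$ terms, and each $u_S\ge gp_0\ge g/2$.

Let $\mathsf X$ be the set of Paulis supported within some $\bar C$. Each qubit lies in at most $2^\nu$ factors, and these involve at most $\nu$ qubits in total. So each $\bar C$ meets at most $\nu^22^\nu$ others, and greedy coloring splits the closures into $2^{O(\nu)}$ classes of disjoint sets. Within a class, $3^\nu$ product bases cover all closures at once. Thus $\mathsf X$ has a stabilizer covering of size $2^{O(\nu)}$.

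Equation (3), applied to the marginals on the closures, gives $r^\star\le\max_{x\in\mathsf X}r_x\le2r^\star$. Run **Quotient** with $\mathsf W=\mathsf X$ and precision $\epsilon g/(32L)$. This has the stated cost.

Apply Eq. (2) to the group of Paulis supported on $\bar S$. This estimates every $u_S$ with additive error at most $\epsilon gr^\star/(16L)$, and so with relative error at most $\epsilon r^\star/(8L)$. Define $q$ by substituting these estimates into Eq. (5) and normalizing. The logarithm of the product changes by at most $\epsilon r^\star/4$ for every $a$, and so does the logarithm of its normalizing constant. Therefore $|\log(q(a)/p(a))|\le\epsilon r^\star/2$, and
$$
\|q-p\|_1\le e^{\epsilon r^\star/2}-1\le\epsilon r^\star .
$$
Each term of Eq. (5) comes from a Fourier transform of size at most $4^\nu$, which gives the running time. ∎

Ref. [1] takes the local spectral gaps to be constant, in which case $J=O(1)$. Its positivity parameter is a geometric mean of true and estimated conditional probabilities. By the pointwise bound above, that parameter is within a constant factor of $g$. Theorem 8 therefore recovers their sample complexity.

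## VIII. Conclusion

With one sequence length chosen at random, estimating a Pauli eigenvalue to relative precision amounts to dividing two sample means. The theorem of Flammia and Wallman then follows from Hoeffding's inequality, a stabilizer covering and Parseval's identity.

Taking $\mathsf E=\mathsf P$ in Theorem 7 estimates every error rate from about $n/\epsilon^2$ measurements. We have not addressed the classical cost of locating the large rates, nor optimized constants. It would also be useful to know how Lemma 3 degrades under gate-dependent noise.

## References

1. S. T. Flammia and J. J. Wallman, *Efficient estimation of Pauli channels*, ACM Trans. Quantum Comput. **1** (2020), arXiv:1907.12976.
2. J. J. Wallman and J. Emerson, *Noise tailoring for scalable quantum computation via randomized compiling*, Phys. Rev. A **94**, 052325 (2016).
3. R. Harper, I. Hincks, C. Ferrie, S. T. Flammia and J. J. Wallman, *Statistical analysis of randomized benchmarking*, Phys. Rev. A **99**, 052350 (2019), arXiv:1901.00535.
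4. W. K. Wootters and B. D. Fields, *Optimal state-determination by mutually unbiased measurements*, Ann. Phys. **191**, 363 (1989).
5. J. Helsen, X. Xue, L. M. K. Vandersypen and S. Wehner, *A new class of efficient randomized benchmarking protocols*, npj Quantum Inf. **5**, 71 (2019), arXiv:1806.02048.
6. M. A. Everest and D. B. Atkinson, *Discrete sums for the rapid determination of exponential decay constants*, Rev. Sci. Instrum. **79**, 023108 (2008).
7. A. Wald, *On cumulative sums of random variables*, Ann. Math. Statist. **15**, 283 (1944).
8. J. B. S. Haldane, *On a method of estimating frequencies*, Biometrika **33**, 222 (1945).
9. S. T. Flammia and R. O'Donnell, *Pauli error estimation via Population Recovery*, Quantum **5**, 549 (2021), arXiv:2105.02885.
10. R. O'Donnell and S. Sharma, *SPAM tolerance for Pauli error estimation*, arXiv:2510.00230.
11. W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58**, 13 (1963).
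12. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
13. P. Abbeel, D. Koller and A. Y. Ng, *Learning factor graphs in polynomial time and sample complexity*, J. Mach. Learn. Res. **7**, 1743 (2006).
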